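# ON COMPLETENESS OF THE HOMOTOPY METHOD FOR EQUILIBRIUM PROBLEMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Červinka's homotopy method for quadratic EPCCs may stop without a C-stationary point although one exists. We ask where the missed points are. Let the leaders share $m$ linear complementarity constraints, and let their linear objective terms depend affinely on $k$ parameters. We prove that the homogenized C-stationary set is connected in projective space whenever $k\ge m$. For $1\le k<m$ this fails on an open set of data.

For one constraint, under the regularity assumptions of the method, the homotopy therefore reaches every component of the C-stationary set once it is continued past $t=1$ and through infinity. The original method can fail from every admissible start. In the same setting, existence of C-stationary points is characterized by a P-matrix condition and is NP-complete to decide, and the C-stationary set can have the homotopy type of any finite simplicial complex.

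*Keywords:* equilibrium problems with complementarity constraints, homotopy, C-stationarity, P-matrix

*Classification:* 90C31, 90C33, 90C60

## 1. INTRODUCTION

A leader who anticipates the reaction of a follower often faces a mathematical program with complementarity constraints (MPCC). Several competing leaders give rise to an equilibrium problem with complementarity constraints (EPCC). We study EPCCs in which leader $i=1,\dots,n$ controls $x^i\in\mathbb R^l$, the lower-level variable is $y\in\mathbb R^m$, and the $i$th program is

$$
\underset{x^i,\,y}{\text{minimize}}\ \ f_i=\tfrac12 z^\top Q^iz+(c^i)^\top z\qquad\text{subject to}\ \ 0\le w\perp y\ge0. \tag{1}
$$

Here $z=(x^1,\dots,x^n,y)$ and $w=\sum_iA^ix^i+By+a$. Each $Q^i$ is symmetric, its block belonging to $(x^i,y)$ is positive definite, and $B$ is a P-matrix, i.e., all its principal minors are positive.

C-stationary points [13] govern the Morse theory of MPCCs [10], and Ralph and Stein [12] compute them by a homotopy in the linear term of the objective. Červinka [3] carried this method over to EPCCs with $m=1$. He described the homotopy set near its singular points and designed an algorithm that follows its edges from an artificial problem at $t=0$ towards the given problem at $t=1$. He also pointed out that the algorithm may miss all C-stationary points.

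That description is local, and our question is global: *are the missed points separated from the start by the geometry of the problem, or only by the stopping rules of the algorithm?* For the problems of [3], only the stopping rules separate them. We prove the following.

- With $k\ge m$ homotopy parameters, any two points of the homogenized C-stationary set are joined within it by at most $nm+2$ projective segments. No regularity is needed, and the bound $k\ge m$ is sharp (Theorems 3.3 and 3.4).
- For $m=k=1$, under the assumptions of [3], edge following continued past $t=1$ and through infinity finds every polyhedral piece of the C-stationary set (Theorem 4.2). The original method can fail from all its admissible starts, already with three leaders (Theorem 4.1).
- Under the same assumptions, a P-matrix condition decides whether there is anything to find (Theorem 2.2), and this decision is NP-complete (Theorem 5.1). The C-stationary set has at most $2^n+1$ components, a sharp bound, and can have any finite homotopy type (Theorems 2.4 and 5.2).

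To our knowledge these results are new, but several ingredients are classical. Projective coordinates are standard in polynomial continuation [11]. Changing one complementary pair at a time underlies the cube model of principal pivoting [15], and row-wise convex combinations of two matrices were related to P-matrices in [9]. Recognizing P-matrices is co-NP-complete [4]. Existence of equilibria among Stackelberg leaders is $\Sigma_2^p$-hard when the lower level grows with the input [2], whereas our lower level is a single scalar constraint.

Section 2 treats the parameter-free problem and Section 3 proves the connectedness theorem. Section 4 applies it to the homotopy method. Section 5 deals with complexity and topology.

Upper indices refer to leaders. For a square matrix $K$ and index sets $S,T$, the corresponding submatrix is $K_{ST}$. The empty determinant equals $1$, and $\mathbf 1$ is the vector of ones.

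## 2. PARAMETER-FREE PROBLEM

With multipliers $\lambda^i,\mu^i\in\mathbb R^m$, consider for all $i$ and $j$ the conditions

$$
(Q^iz+c^i)_{x^i}=(A^i)^\top\lambda^i,\qquad (Q^iz+c^i)_y=B^\top\lambda^i+\mu^i, \tag{2}
$$

$$
0\le w\perp y\ge0,\qquad w_j\lambda^i_j=y_j\mu^i_j=0, \tag{3}
$$

$$
\lambda^i_j\mu^i_j\ge0. \tag{4}
$$

**Definition 2.1.** A point is *weakly stationary* if it satisfies (2) and (3), and *C-stationary* if it also satisfies (4). A C-stationary point is *M-stationary* if no pair $(\lambda^i_j,\mu^i_j)$ has two negative entries. It is *strongly stationary* if all pairs with $w_j=y_j=0$ are nonnegative. We call a point *biactive* if $w=y=0$.

We assume (A1) throughout. Assumption (A2) concerns $m=1$ and is invoked explicitly.

**(A1)** Every $A^i$ has rank $m$.

**(A2)** System (2) has exactly one solution under each of the following sets of additional equations:

- a) $y=0$ and $\lambda=0$;
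- b) $w=0$ and $\mu=0$;
- c) $w=y=0$, and any chosen $n-1$ of the $2n$ multipliers vanish.

For $m=1$ these restate the generic assumptions of [3], leaving aside the trivial case in which all $A^i$ vanish. The systems in (A2) are square, so (A2) does not depend on $c^i$ or $a$. By (A1) the multipliers are unique, and we regard them as part of the point.

In the rest of this section let $m=1$. For $\sigma\in\{\pm1\}^n$, the biactive solutions of (2) with $\sigma_i\lambda^i\ge0$ and $\sigma_i\mu^i\ge0$ for all $i$ form a convex polyhedron, called a *piece*. Under (A2), let $v^+$ and $v^-$ be the solutions in a) and b), and mark their components by the same superscripts. The C-stationary set is the union of the pieces, of $v^+$ if $w^+>0$, and of $v^-$ if $y^->0$.

Replace $c^i$ and $a$ by $\tau c^i$ and $\tau a$, and let $W$ be the linear space of biactive solutions $(\tau,z,\lambda,\mu)$ of (2). By c), $\tau$ and any $n-1$ multipliers are coordinates on $W$.

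Suppose that $w^+\ne0$. By a), an element of $W$ with $\lambda=0$ equals $\tau(1,v^+)$, and $w=0$ forces $\tau=0$. Hence $\lambda$ is also a coordinate system, and there are $K\in\mathbb R^{n\times n}$ and $\omega\in\mathbb R^n$ such that

$$
\mu=K\lambda,\qquad \tau=\omega^\top\lambda\qquad\text{on }W. \tag{5}
$$

**Theorem 2.2.** Let $m=1$ and let (A2) hold. If $w^+\neq0$, a biactive C-stationary point exists if and only if $-K$ is not a P-matrix. Consequently, (1) has no C-stationary point if and only if $w^+<0$, $y^-<0$ and $-K$ is a P-matrix.

*Proof.* By [6], a matrix $M$ is a P-matrix if and only if every $\xi\ne0$ has an index $i$ with $\xi_i(M\xi)_i>0$. So if $-K$ is a P-matrix, every nonzero element of $W$ violates (4).

Otherwise choose an inclusion-minimal $S$ with $\det(-K_{SS})\le0$. Take $i\in S$ and put $T=S\setminus\{i\}$. Define $\xi^*$ by

$$
\xi^*_i=1,\qquad \xi^*_T=-K_{TT}^{-1}K_{Ti},\qquad \xi^*_j=0\quad(j\notin S). \tag{6}
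$$

Then $(K\xi^*)_T=0$ and $(K\xi^*)_i=-\det(-K_{SS})/\det(-K_{TT})\ge0$. The element of $W$ with $\lambda=\xi^*$ therefore satisfies (4) and has at least $n-1$ vanishing multipliers. It is nonzero, so $\omega^\top\xi^*\neq0$ by c). Dividing it by $\omega^\top\xi^*$ gives a C-stationary point.

The last assertion follows because $v^+$ is C-stationary exactly when $w^+\ge0$, and $v^-$ exactly when $y^-\ge0$. $\square$

The next lemma lets us prescribe the biactive multipliers freely.

**Lemma 2.3.** Let $\Lambda_i,M_i$ be affine functions on $\mathbb R^{n-1}$ and let $H_i$ be symmetric positive definite $2\times2$ matrices, $i=1,\dots,n$. Take $l=m=1$, $w=\sum_ix^i+y$, $u=\eta(x^1,\dots,x^{n-1})$ with $\eta>0$, and

$$
f_i=w\Lambda_i(u)+yM_i(u)+\tfrac12(w,y)H_i(w,y)^\top .
$$

Put $R_i=(1,-1)^\top(\partial_i\Lambda_i,\partial_iM_i)$ for $i<n$, and $R_n=0$. In the coordinates $(u,w,y)$, system (2) reads

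$$
\binom{\lambda^i}{\mu^i}=\binom{\Lambda_i(u)}{M_i(u)}+(H_i+\eta R_i)\binom wy. \tag{7}
$$

The function $f_i$ is strictly convex in $(x^i,y)$ if $H_i+\eta(R_i+R_i^\top)$ is positive definite, in particular for small $\eta$.

*Proof.* With the other leaders' variables fixed, leader $i$ may use $(w,y)$ in place of $(x^i,y)$. Then (2) says that $(\lambda^i,\mu^i)$ is the gradient of $f_i$ in $(w,y)$. For $i<n$, the only component of $u$ that varies is $u_i$, with gradient $\eta(1,-1)$. For $i=n$, the vector $u$ is constant. Differentiating once gives (7), and differentiating twice gives the Hessian $H_i+\eta(R_i+R_i^\top)$. $\square$

**Example 1.** Let $n=3$, $K=\frac23\mathbf 1\mathbf 1^\top-I$ and $\omega=(-7,-3,1)^\top$. Then $K^2=I$ and $K\omega=(1,-3,-7)^\top$. Apply Lemma 2.3 with $\Lambda$ an affine parametrization of the plane $\omega^\top\lambda=1$, with $M=K\Lambda$, and with

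$$
H_1=\begin{pmatrix}1&-4\\-4&23\end{pmatrix},\quad H_2=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\quad H_3=\begin{pmatrix}23&-4\\-4&1\end{pmatrix}.
$$

In the limit $\eta=0$, system a) is $\Lambda(u)=-w(1,5,23)^\top$. Its unique solution has $w^+=-1$ and $\mu^+=\frac13(67,55,1)^\top$. Likewise $y^-=-1$ and $\lambda^-=\frac13(1,55,67)^\top$. Fix $\eta>0$ so small that convexity, a) and b) hold and

$$
w^+<0,\qquad \mu^+>0,\qquad y^-<0,\qquad\lambda^->0. \tag{8}
$$

If two multipliers vanish at a nonzero element of $W$, then up to scaling $\lambda=e_i$, or $\mu=e_i$, or $\lambda=e_i-e_j$, or $\lambda$ is a permutation of $(0,1,2)$. In each case $\tau\ne0$, so c) holds.

On $W$ the sums $\lambda^i+\mu^i$ are all equal. Thus (4) forces the six multipliers to be all nonnegative or all nonpositive. The nonnegative cone is generated by the six permutations of $\lambda=(0,1,2)$, at which $\tau<0$. Hence the C-stationary set is a hexagon on which all multipliers are nonpositive, and the piece with $\sigma=\mathbf 1$ is empty.

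The extremal example in the next theorem is modelled on the hypersurface $\xi_1\cdots\xi_n=\text{const}$, cf. [1].

**Theorem 2.4.** For $m=1$ and under (A2), the C-stationary set has at most $2^n+1$ connected components. The bound is attained for every $n$.

*Proof.* There are $2^n$ convex pieces and at most two further points. If $w^+=0$, then $v^+$ lies in a piece. Otherwise (5) shows that a piece with $\sigma_i\omega_i\le0$ for all $i$ is empty. This proves the bound.

For sharpness, let $\xi(u)$ parametrize the hyperplane $\sum_i\xi_i=-1$, and put $\xi_{n+1}=\xi_1$ and $\delta=1/(2n)$. Apply Lemma 2.3 with $H_i=I$, small $\eta$, and

$$
\Lambda_i=\xi_i+\delta\xi_{i+1},\qquad M_i=\xi_i-\delta\xi_{i+1}.
$$

The maps $\Lambda$ and $M$ parametrize the hyperplanes with coordinate sums $-1-\delta$ and $-1+\delta$. By (7), a) and b) hold with $w^+>0$ and $y^->0$.

At biactive points, (4) means $|\xi_i|\ge\delta|\xi_{i+1}|$ for all $i$. A solution with one zero coordinate vanishes entirely. Since $\lambda^i+\mu^i=2\xi_i$, distinct homogenized pieces meet only at the origin. For $\sigma\ne\mathbf 1$, take $\xi_i=1$ if $\sigma_i=1$ and $\xi_i=-n$ otherwise, and rescale to sum $-1$. This point satisfies all inequalities of its piece strictly.

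We obtain $2^n-1$ disjoint nonempty pieces and two isolated points. These properties survive small perturbations of $\Lambda$ and $M$, the disjointness by compactness of the unit sphere. A generic perturbation also gives c). $\square$

## 3. PARAMETRIC PROBLEMS

Now let $m$ be arbitrary. Replace $c^i$ by $d^i+D^it$, where $t\in\mathbb R^k$, and let $\Sigma$ be the set of all $(t,z,\lambda,\mu)$ satisfying (2)–(4).

**Definition 3.1.** Let $E$ be the linear space of vectors $v=(\tau,t,z,\lambda,\mu)$ that solve (2) with $c^i$ replaced by $\tau d^i+D^it$, and put $w=\sum_iA^ix^i+By+\tau a$. Let $\Gamma$ be the cone of all $v\in E$ satisfying $\tau\ge0$, (3) and (4). The *projective C-stationary set* $\widehat\Sigma$ is the image of $\Gamma\setminus\{0\}$ in real projective space.

The set $\widehat\Sigma$ is compact, and its part with $\tau\ne0$ is $\Sigma$. For typical data, its points at infinity are just the limits of finite ones.

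**Theorem 3.2.** Fix the constraints. For almost all $(Q^i,d^i,D^i)_{i=1}^n$, the set $\widehat\Sigma$ is the closure of $\Sigma$.

*Proof.* The linear forms $\tau,w_j,y_j,\lambda^i_j,\mu^i_j$ are independent on the ambient space. Let $V$ be the common kernel of a subset of them that contains $\tau$. Where $(t,z)\neq0$, the residual of (2) can be varied arbitrarily through $Q^i$ and $D^i$. The parametric Sard theorem therefore gives the following for almost all data and for each of the finitely many $V$: if $V\cap E$ contains a vector with $(t,z)\ne0$, then the residual map is surjective on $V$.

Let $0\ne v\in\Gamma$ have $\tau=0$. Then $(t,z)\neq0$ by (A1). Let $V$ be defined by the forms that vanish at $v$. Choose $v'$ with $\tau=1$ at which the other defining forms of $V$ vanish. By surjectivity, we can add an element of $V$ to achieve $v'\in E$. For small $\varepsilon>0$, the vector $v+\varepsilon v'$ lies in $\Gamma$ and has $\tau>0$. $\square$

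A *projective segment* is the image of the segment between two linearly independent vectors. If their $\tau$-coordinates have opposite signs, it consists of two opposite half-lines of one affine line, joined at infinity.

### 3.1. At least $m$ parameters

**Theorem 3.3.** Let $k\ge m$. For all data, $\widehat\Sigma$ is nonempty, and any two of its points are joined in $\widehat\Sigma$ by at most $nm+2$ projective segments. Any two biactive points are joined by at most $nm$ segments of biactive points of $\widehat\Sigma$.

*Proof.* Let $E_0=\{v\in E: w=y=0\}$. Counting unknowns and equations gives

$$
\dim E_0\ge(1+k+nl+m+2nm)-n(l+m)-2m=nm+1+k-m>nm .
$$

Call a line through the origin of $\mathbb R^2$ *monotone* if it lies in $\mathbb R^2_+\cup\mathbb R^2_-$. Both axes are monotone. Number the multiplier pairs $1,\dots,nm$. Confining a pair to a line is one homogeneous linear equation, so we have:

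$(*)$ For any monotone lines $\ell_1,\dots,\ell_{nm}$ there is a nonzero $v\in E_0$ whose $\nu$th pair lies on $\ell_\nu$ for every $\nu$.

On $E_0$ condition (3) holds automatically, and (4) is invariant under $v\mapsto-v$. Hence every nonzero $v\in E_0$ satisfying (4) represents a point of $\widehat\Sigma$, whatever the sign of $\tau$. In particular $\widehat\Sigma\neq\emptyset$.

*Step 1.* Let $v\in\Gamma\setminus E_0$. Through each pair $(\lambda^i_j,\mu^i_j)$ of $v$ choose a monotone line. Take the axis $\lambda=0$ if $w_j>0$, and the axis $\mu=0$ if $y_j>0$. Let $v'$ be given by $(*)$, with its sign chosen so that $\tau\ge0$.

Along the segment $[v,v']$, the vector $(w,y)$ is a nonnegative multiple of its value at $v$, and each pair stays on its line. So the segment lies in $\Gamma$ and joins $v$ to a biactive point.

*Step 2.* Let $v,v'\in\Gamma\cap E_0$ be nonzero, with pairs on monotone lines $\ell_\nu$ and $\ell'_\nu$. Put $v_0=v$ and $v_{nm}=v'$. For $0<r<nm$, let $v_r$ be given by $(*)$ for the lines

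$$
\ell'_1,\dots,\ell'_r,\ \ell_{r+1},\dots,\ell_{nm}.
$$

For $\nu\ne r$, the $\nu$th pairs of $v_{r-1}$ and $v_r$ lie on a common monotone line. For a suitable sign, the $r$th pairs of $v_{r-1}$ and $\pm v_r$ lie both in $\mathbb R^2_+$ or both in $\mathbb R^2_-$. Hence (4) holds on all of $[v_{r-1},\pm v_r]$.

The two vectors thus either represent the same point or are joined by a biactive projective segment in $\widehat\Sigma$. This proves the second assertion. Applying Step 1 at both ends proves the first. $\square$

The proof uses neither convexity nor (A1). The case $n=1$ covers the quadratic MPCCs of the form (1).

### 3.2. Fewer than $m$ parameters

**Theorem 3.4.** Let $n\ge1$ and $1\le k<m=l$. There is a nonempty open set of data for which two strongly stationary points with the same parameter value lie in different components of $\widehat\Sigma$.

*Proof.* Take $w=\sum_ix^i+y$ and $f_i=\frac12\|x^i\|^2+\frac12\|y\|^2+p^\top x^i+r^\top y$. With $s=t_1+\dots+t_k$, let the homogenized linear terms be

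$$
(p_j,r_j)=(-t_j,\,-\tau-2s)\quad(j\le k),\qquad (p_j,r_j)=(-\tau-s,\,0)\quad(j>k).
$$

System (2) gives $\lambda^i=x^i+p$ and

$$
\lambda^i+\mu^i=y+r,\qquad \sum_i\lambda^i=w-y+np. \tag{9}
$$

If $v\in\Gamma$ has $(\tau,t)=0$, then (3) and (9) exclude both $w_j>0$ and $y_j>0$. Then (4) gives $\lambda=\mu=0$, so $v=0$.

Consider the relatively open subset

$$
X=\Big\{v\in\Gamma\setminus\{0\}:\ \sum_i\mu^i_j<0\ \text{ for all }j\le k\Big\}.
$$

Let $v\in X$ and $j\le k$. Some $\mu^i_j$ is negative, so $y_j=0$ and $r_j<0$. By (4) and (9), all $\lambda^i_j$ are nonpositive. Therefore

$$
nt_j=w_j-\sum_i\lambda^i_j\ge0,\qquad \sum_i\mu^i_j=nr_j+nt_j-w_j\le-n(\tau+s).
$$

These inequalities pass to any nonzero limit point of $X$. At such a point $\tau+s>0$, because $(\tau,t)$ is nonnegative and nonzero. So $X$ is also closed in $\Gamma\setminus\{0\}$.

Moreover $(w_m,y_m)\ne0$ on $X$. Otherwise $r_m=0$ and (4) would give $\lambda^i_m=0$ for all $i$, and then $p_m=0$, contrary to $\tau+s>0$. Thus $-v\notin\Gamma$ for $v\in X$. It follows that the images of $X$ and of its complement split $\widehat\Sigma$ into two disjoint compact sets.

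Take $\tau=1$ and $t=\mathbf 1$. The solution with $y=0$ and $\lambda=0$ has $w=-np>0$ and lies in $X$. For $j=1$, impose instead $w_1=0$ and $\mu^i_1=0$ for all $i$. This gives a solution with $y_1=2kn/(n+1)>0$, which is not in $X$. Neither solution has an index with $w_j=y_j=0$, so both are strongly stationary.

Both solve nonsingular linear systems and hence persist under small perturbations of the data. By compactness, the perturbed $\widehat\Sigma$ stays within disjoint neighbourhoods of the two compact sets. $\square$

## 4. HOMOTOPY METHOD

Throughout this section, $m=k=1$, (A2) holds, and the linear terms are $d^i+t(c^i-d^i)$.

### 4.1. The original method

The method of [3] picks a feasible point $\bar z$ and multipliers $\bar\lambda,\bar\mu$, and chooses the $d^i$ so that they solve (2) at $t=0$. Its *admissible starts* satisfy

$$
\bar y=0,\ \ \bar\lambda=0,\ \ \bar\mu>0\qquad\text{or}\qquad \bar w=0,\ \ \bar\mu=0,\ \ \bar\lambda>0 .
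$$

It then follows edges of $\Sigma$. A branch is closed when it reaches $t=1$ and is discarded when it runs to $t=-\infty$.

Suppose that $w^+\ne0$ and that $\Sigma$ contains a biactive point $v^e$ with $\lambda=0$ at some $t_0<1$. This is an *exit point* in the terminology of [3]. Identify $W$ with the subspace $t=\tau$ of $E_0$. From any vector of $E_0$ with $\tau=1$, subtracting $\frac{1-t}{1-t_0}v^e$ leaves an element of $W$. By (5), the biactive solutions of the parametric system (2) are thus parametrized by $\lambda\in\mathbb R^n$ through

$$
t=t_0+(1-t_0)\,\omega^\top\lambda,\qquad \mu=K\lambda+\frac{1-t}{1-t_0}\,\mu^e. \tag{10}
$$

**Theorem 4.1.** The EPCC of Example 1 has C-stationary points, but for every admissible start the component of $\Sigma$ containing the start lies in $\{t<1\}$.

*Proof.* The set $\Sigma$ is a finite union of closed convex sets: eight biactive pieces, and the feasible parts of the lines $\{y=0,\lambda=0\}$ and $\{w=0,\mu=0\}$.

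Consider a start of the first kind. The first line passes through the start at $t=0$ and through $v^+$ at $t=1$. By (8), its feasible part is a half-line $t\le t_0$ with $t_0\in[0,1)$. Its only biactive point is an exit point with $\mu^e>0$.

Let $P$ be the piece of $\Sigma$ with nonnegative multipliers. It is convex, contains the exit point, and has no point with $t=1$. So $t<1$ on $P$, and (10) gives

$$
\lambda^i+\mu^i>\tfrac23\sum_h\lambda^h\ge0\qquad(i=1,2,3).
$$

No pair vanishes on $P$, so $P$ meets no other piece. Summing over $i$ gives $\sum_i\mu^i>\sum_i\lambda^i\ge0$, so $P$ does not meet the second line. The component is therefore the union of $P$ and the half-line.

For a start of the second kind, exchange $(w,\lambda)$ with $(y,\mu)$ and use $K^{-1}=K$. $\square$

### 4.2. Continuation through infinity

Let $\mathcal G\subset\widehat\Sigma$ consist of the points that are not biactive, together with the biactive points at which at least $n-1$ multipliers vanish. By (A2), $\mathcal G$ is a finite graph whose edges lie on projective lines parametrized by $t\in\mathbb R\cup\{\infty\}$. These are the lines used in [3]. An exhaustive search of $\mathcal G$, following each edge in both directions, differs from that algorithm in two stopping rules.

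1. On reaching $t=1$, record the point and continue.
2. If a biactive edge reaches $t=\pm\infty$, continue on the same line from $t=\mp\infty$, where all multiplier signs are reversed. If a further multiplier vanishes at the point at infinity, in homogeneous coordinates, treat this point as a node.

**Theorem 4.2.** Let $m=k=1$ and let (A2) hold. For every choice of the $d^i$, the graph $\mathcal G$ is connected. It contains every C-stationary point of (1) that is not biactive, and every vertex of every piece of (1). Each nonempty piece has a vertex.

Consequently, from any admissible start, the search finds all nonempty pieces and all remaining C-stationary points in finitely many steps, or proves that none exist.

*Proof.* The biactive part of $\widehat\Sigma$ is the union of the images of the cones

$$
P_\sigma=\{v\in E_0:\ \sigma_i\lambda^i\ge0,\ \sigma_i\mu^i\ge0\ \text{ for all } i\}.
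$$

By c), $\dim E_0=n+1$ and any $n-1$ multipliers are independent on $E_0$. The part of $\mathcal G$ coming from $P_\sigma$ is therefore the image of the faces of $P_\sigma$ of dimension at most two. This part is connected. Indeed, if $P_\sigma$ is pointed, it is the graph of a polytope. Otherwise all these faces contain the lineality space.

If two cones share a nonzero vector, their intersection is a nonzero face of both. This face contains an extreme ray or a nonzero lineality space, and hence a point of $\mathcal G$. By Theorem 3.3, any two nonzero cones are linked by a chain of such intersections. So the biactive part of $\mathcal G$ is connected.

Any other point of $\mathcal G$ is joined to this part by the segment from Step 1 of that theorem. The segment lies in $\mathcal G$, since its only biactive point has $\lambda=0$ or $\mu=0$.

Finally, each piece of (1) lies in an affine space of dimension $n-1$ on which any $n-1$ multipliers are coordinates. It contains no line, so it has a vertex if it is nonempty. At each vertex at least $n-1$ multipliers vanish. $\square$

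### 4.3. Reversing the starting multipliers

If one C-stationary point is enough, the passage through infinity can be avoided. The points $v^\pm$ can be tested directly. For biactive points it suffices to try small starting multipliers of both signs.

**Theorem 4.3.** Let $m=k=1$, let (A2) hold with $w^+\ne0$, and let (1) have a biactive C-stationary point. For every $q\in\mathbb R^n$ there are a sign and a number $\rho_0>0$ with the following property. If $\rho$ has that sign and $0<|\rho|<\rho_0$, then every biactive start with $\bar\lambda=0$ and $\bar\mu=\rho q$ is joined to a C-stationary point of (1) by at most $n$ bounded segments in $\mathcal G\cap\Sigma\cap\{t\le1\}$.

*Proof.* We first construct a path in

$$
\Omega=\{\xi\in\mathbb R^n:\ \xi_j(K\xi+q)_j\ge0\text{ for all }j\}.
$$

Take $S,i,T$ and $\xi^*$ as in (6). Choose a chain $\emptyset=T_0\subset\dots\subset T_r=T$ that adds one index at a time. Let $\xi^{(s)}$ be the unique vector supported in $T_s$ with $(K\xi^{(s)}+q)_{T_s}=0$.

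Let $T_s=T_{s-1}\cup\{j\}$. On $[\xi^{(s-1)},\xi^{(s)}]$, each product except the $j$th has an identically vanishing factor. The factor $(K\xi+q)_j$ is an affine function of $\xi_j$ with slope

$$
\kappa=\det K_{T_sT_s}/\det K_{T_{s-1}T_{s-1}},
$$

which is negative by minimality of $S$. The $j$th product is thus $|\kappa|\,\xi_j(\xi^{(s)}_j-\xi_j)\ge0$, and the segment lies in $\Omega$.

Choose $\gamma=\pm1$ with $\gamma(K\xi^{(r)}+q)_i\ge0$. Since $\xi^*_i=1$ and $(K\xi^*)_i\ge0$, the ray $\xi^{(r)}+\mathbb R_+\gamma\xi^*$ also lies in $\Omega$.

Choose the sign of $\rho$ so that $\rho\gamma\,\omega^\top\xi^*>0$. Choose $\rho_0$ with $\rho_0|\omega^\top\xi^{(s)}|<1$ for all $s$. Then $N(\xi)=1+\rho\,\omega^\top\xi$ is positive on the whole path. Substituting $\lambda=\rho\xi/N(\xi)$ into (10), with $t_0=0$, gives

$$
1-t=\frac1{N(\xi)},\qquad \mu=\frac{\rho(K\xi+q)}{N(\xi)}.
$$

This projective map sends the $r\le n-1$ segments to segments of $\mathcal G\cap\Sigma$ with $t<1$, beginning at the start. It sends the ray to a bounded segment ending at $t=1$ with $\lambda=\xi^*/\omega^\top\xi^*$. $\square$

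**Example 1** (continued). Take a biactive start with $\bar\lambda=0$ and $\bar\mu=\mathbf 1$. On the line $\lambda=(s,0,0)$, formula (10) gives $t=-7s$ and $\mu^1=1+20s/3$. The edge $s\ge0$ runs to $t=-\infty$, where the original method discards it.

Rule 2 brings it back from $t=+\infty$ to the node $s=-3/20$, at $t=21/20$. The edge $\mu^1=\lambda^3=0$ then reaches $t=1$ at the vertex $\lambda=-\frac1{17}(2,1,0)$ of the hexagon. With $\bar\mu=-\mathbf 1$, the same vertex is reached by two bounded segments, through $\lambda=-\frac1{22}(3,0,0)$ at $t=21/22$.

## 5. COMPLEXITY AND TOPOLOGY

The running times reported in [3] grow rapidly with $n$. For $m=1$, existence of weakly or of strongly stationary points can be decided by three linear programs. We show that the two intermediate concepts are hard.

Let $\Phi$ be a Boolean formula in conjunctive normal form with $p$ variables and $r\ge1$ nonempty clauses, and let $0<\varepsilon<1$. Introduce real unknowns $\xi_1,\dots,\xi_p$. Represent the $j$th variable by the function $1-\xi_j$ and its negation by $\xi_j$, so that a true literal has value zero.

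For each clause, with literal functions $g_0,\dots,g_{s-1}$, put $g_s=1$ and $\zeta_0=g_0$, and introduce new unknowns $\zeta_1,\dots,\zeta_s$. Collect all unknowns in $u\in\mathbb R^{n-1}$. Let $G(u)$ be the sum of the last unknowns $\zeta_s$ of all clauses.

Apply Lemma 2.3 with $\eta=1$, $H_i=I$ and

$$
(\Lambda_i,M_i)=\begin{cases}(\xi_j,\ 1-\xi_j)&\text{if }u_i\text{ is }\xi_j,\\ (\zeta_h-\zeta_{h-1},\ g_h-\zeta_h)&\text{if }u_i\text{ is }\zeta_h,\\ (1,\ \varepsilon-G(u))&\text{if }i=n.\end{cases} \tag{11}
$$

For $i<n$ we get $R_i=(1,-1)^\top(1,-1)$, so the objectives are strictly convex in the leaders' own variables.

By (7), the last equation of system a) is $1+w=0$. In system b), each clause gives $\zeta_s=1+2y$, and the last equation becomes $\varepsilon-r(1+2y)+y=0$. The other equations are triangular in $u$. Both systems are therefore nonsingular, with

$$
w^+=-1,\qquad y^-=\frac{\varepsilon-r}{2r-1}<0. \tag{12}
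$$

So all C-stationary points are biactive.

A biactive point $u$ is C-stationary if and only if, for some $\theta\in[0,1]^n$,

$$
(1-\theta_i)\Lambda_i(u)-\theta_iM_i(u)=0,\qquad i=1,\dots,n. \tag{13}
$$

The first $n-1$ equations form a unit triangular system, namely $\xi_j=\theta_i$ and $\zeta_h=(1-\theta_i)\zeta_{h-1}+\theta_ig_h$ for the respective indices $i$. Denote its solution by $u(\theta')$, where $\theta'=(\theta_1,\dots,\theta_{n-1})$, and put $F(\theta')=G(u(\theta'))\ge0$.

Let $\Delta(\theta)$ be the determinant of the coefficient matrix of (13), with the constant terms as the last column. It is affine in each $\theta_i$, it vanishes exactly when (13) is solvable, and

$$
\Delta(\theta)=1-\theta_n\big(1+\varepsilon-F(\theta')\big). \tag{14}
$$

**Theorem 5.1.** For rational data with $l=m=1$, deciding whether (1) has a C-stationary point is NP-complete. The same holds for M-stationary points. Both problems remain NP-hard on instances satisfying (A2). Under the exponential time hypothesis, neither can be solved on these instances in time $2^{o(n)}$ times a polynomial in the input length.

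*Proof.* For membership in NP, guess the active constraints and the sign pattern of the multipliers, and solve a linear program.

For hardness, take a 3-CNF formula $\Phi$ and $\varepsilon=\frac12$, so that $n\le p+3r+1$. At a vertex $\theta'$ of the cube, $\xi$ is a truth assignment and each $\zeta_s$ equals one of $g_0,\dots,g_s$. All such choices occur. The vertex values of $F$ are thus nonnegative integers, and zero occurs if and only if $\Phi$ is satisfiable.

If $\Phi$ is unsatisfiable, then $\Delta\ge\frac12$ at all vertices and hence on the whole cube. So there is no C-stationary point. If $\Phi$ is satisfiable, take a vertex with $F(\theta')=0$. At $u(\theta')$, each of the first $n-1$ pairs has a zero entry and the last pair is $(1,\frac12)$. This point is M-stationary.

It remains to enforce c). Number the $2n$ functions in (11) by $\nu$, and add $\delta\sum_j\nu^{j-1}u_j$ to the $\nu$th. The determinant of the linear parts of any $n-1$ of them becomes a polynomial in $\delta$. Its leading coefficient is a nonzero Vandermonde determinant.

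By Cramer's rule, the preceding conclusions depend only on the signs of certain nonzero determinants. These are the principal minors of the leaders' own Hessians, the determinants giving (12), and, at the vertices of the cube, $\Delta$ and the determinant of the first $n-1$ equations of (13).

All determinants mentioned are polynomials in $\delta$ of degree at most $n$, whose coefficients are half-integers of polynomial bit length. For a sufficiently large absolute constant $C$, Cauchy's root bound shows that none has a root in $(0,2^{-n^C}]$. The choice $\delta=2^{-n^C}$ therefore gives (A2) and preserves the answer.

Finally, under the exponential time hypothesis, 3-SAT cannot be solved in time $2^{o(p+r)}$ [8]. $\square$

For the last theorem we use three standard facts.

- **(T1)** A continuous semialgebraic surjection between compact semialgebraic sets is a homotopy equivalence if its fibres are contractible [14].
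- **(T2)** If $F\ge0$ is a polynomial on a cube, then $\{F\le\varepsilon\}$ is homotopy equivalent to $\{F=0\}$ for all small $\varepsilon>0$ [5].
- **(T3)** If zero is a regular value of a polynomial on every open face of a cube, then small changes of its coefficients preserve its zero set in the cube up to homeomorphism. This follows from Thom's first isotopy lemma [7].

**Theorem 5.2.** For every nonempty finite simplicial complex $\mathcal K$ there are $n$ and a nonempty open set of data with $l=m=1$ for which the C-stationary set of (1) is compact and homotopy equivalent to $\mathcal K$. In particular, this occurs under (A2).

*Proof.* Let $\mathcal K$ have vertices $1,\dots,p$. By radial projection it is homeomorphic to

$$
X=\{\xi\in[0,1]^p:\ \max_j\xi_j=1,\ \operatorname{supp}\xi\in\mathcal K\}.
$$

Let $\Phi$ consist of the disjunction of all variables and, for each non-face of $\mathcal K$, the disjunction of the negations of its variables. Then $X$ is the set of $\xi\in[0,1]^p$ at which every clause has a vanishing literal function.

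Consider the map $\theta'\mapsto\xi$ on $\{F=0\}$. Its fibre over $\xi$ is the product over the clauses of the sets $Y_s$, where $Y_h\subset[0,1]^h$ is the set of weights that give $\zeta_h=0$. The set $Y_0$ is a point if $g_0=0$ and is empty otherwise. For $h\ge1$,

$$
Y_h=\begin{cases}Y_{h-1}\times\{0\}&\text{if }g_h>0,\\ \big(Y_{h-1}\times[0,1]\big)\cup\big([0,1]^{h-1}\times\{1\}\big)&\text{if }g_h=0.\end{cases}
$$

In the second case $Y_h$ deformation retracts onto the top face. Hence $Y_s$ is contractible if some literal function vanishes, and is empty otherwise. By (T1), $\{F=0\}\simeq X$.

Choose $\varepsilon$ so small that (T2) applies and $\varepsilon$ is not a critical value of $F$ on any face. By (14), $\{\Delta=0\}$ is the graph of a continuous function over $\{F\le\varepsilon\}$, so $\{\Delta=0\}\simeq\mathcal K$.

Zero is a regular value of $\Delta$ on every face. Indeed, $\partial\Delta/\partial\theta_n\le-1$ at the zeros of $\Delta$, while $\Delta=1$ for $\theta_n=0$ and $\Delta=F-\varepsilon$ for $\theta_n=1$.

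Now perturb all data slightly. By (12), all C-stationary points remain biactive. The variables $u=(x^1,\dots,x^{n-1})$ remain coordinates on $\{w=y=0\}$, where the multipliers are affine functions close to (11). The first $n-1$ equations of (13) stay uniquely solvable for all $\theta'$ in the cube. By (T3), the perturbed set $\{\Delta=0\}$ is still homotopy equivalent to $\mathcal K$.

The map $\theta\mapsto u(\theta')$ sends this set onto the C-stationary set, which is therefore compact. By (13), its fibres are products of points and intervals. Fact (T1) completes the proof. $\square$

We close with two remarks on scope. For $m=1$ the strongly stationary set consists of at most two points and one convex polyhedron, so the complexity found in this section belongs to the weaker stationarity concepts. For $m\ge2$ our results are geometric: Theorems 3.3 and 3.4 determine how many parameters guarantee connectedness for all data, and we make no claim about an efficient implementation in that case.
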